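# Active Exploration for Inverse Reinforcement Learning in Continuous Spaces: Easier or Harder than Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) asks which reward functions explain an expert's behavior. If the dynamics are unknown, the learner has to explore to find out. In finite environments, recovering all such rewards costs more than ordinary reinforcement learning (RL). We determine the minimax sample complexity of this problem, up to logarithmic factors, in continuous spaces with smooth dynamics. Suppose that states have dimension $d$, actions have dimension $k$, the dynamics have smoothness $\beta$, and the reward class has metric entropy $\epsilon^{-p}$. Then IRL takes $\epsilon^{-\kappa}$ episodes, where

$$\kappa=\max\Big\{p,\;\; 2+\frac d\beta,\;\; 2+\frac k\beta+\min\Big(p,\frac d\beta\Big)\Big\}.$$

The exponent of RL is $2+(d+k)/\beta$. Hence IRL is polynomially *easier* than RL when $p<d/\beta$, which includes parametric reward classes. It is equally hard up to $p=2+(d+k)/\beta$, and polynomially harder beyond that point. We also determine the rate with a generative model, which is strictly better exactly when $p<(d-k)/\beta$. The upper bounds make no assumption on the expert, and the lower bounds hold even if the expert's policy is known.

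## 1 Introduction

IRL (Ng and Russell, 2000) infers an objective from the behavior of an expert. Many rewards explain the same behavior, so recent theory aims to recover the whole *feasible set* of rewards under which the expert is optimal (Metelli et al., 2021). Lindner, Krause and Ramponi (2022) posed the active version of this problem, in which the learner explores an unknown environment and asks the expert for advice along the way. Their message for finite environments is that exploration can replace a generative model at no cost in the worst case. They close by asking for an extension to continuous states and actions, and for lower bounds that show whether IRL is harder than RL.

For finite environments, the answer is now known. IRL over all rewards costs as much as reward-free exploration, which exceeds the cost of RL by a factor of the number of states (Lazzati et al., 2024). Discretization suggests that the gap only widens in continuous spaces.

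This suggestion is misleading. Consider a robot with a continuous state and a continuous control. An RL agent must *find* a good control in almost every state. An IRL agent must *refute* each reward that fails to explain the expert. For this it is enough to catch a better control than the expert's in a few states. Refutation is cheaper than search when there are few rewards to refute, and it becomes more expensive as the reward class grows. We determine this trade-off exactly:

| Reward entropy | Exponent of active IRL | Compared with RL |
|---|---|---|
| $p<d/\beta$ | $2+\max\{d/\beta,\ p+k/\beta\}$ | easier |
| $d/\beta\le p\le 2+(d+k)/\beta$ | $2+(d+k)/\beta$ | equal |
| $p>2+(d+k)/\beta$ | $p$ | harder |

For example, take $\beta=1$, $d=6$, $k=2$ and a linear reward class. RL needs $\epsilon^{-10}$ episodes, active IRL needs $\epsilon^{-8}$, and IRL with a generative model needs $\epsilon^{-4}$ samples.

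The contributions are as follows.

- We give the minimax rates of IRL with and without a generative model, for every $\beta>0$ and $p\ge0$ (Section 4).
- We design a test that recovers the feasible set with fewer samples than are needed to plan for a single reward (Section 5). We then run it without resets (Section 6.1).
- We design an exploration algorithm that handles every reward class with $p\le 2+(d+k)/\beta$ at the rate of RL, with polynomial dependence on the horizon (Section 6.2).
- We prove matching lower bounds. One of them separates exploration from a generative model (Section 6.3).

Appendix B contains all proofs.

## 2 Related Work

Metelli et al. (2021, 2023) study feasible sets in finite environments with a generative model. Lindner et al. (2022) and Zhao et al. (2024) treat online interaction. Lazzati et al. (2024) show that classifying all rewards takes $\tilde\Theta(H^3S^2A/\epsilon^2)$ episodes with $S$ states and $A$ actions. This is also the cost of reward-free exploration (see also Ridel and Cohen, 2026), whereas the rate of RL is $H^3SA/\epsilon^2$ (Domingues et al., 2021).

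Beyond finite spaces, Lazzati et al. (2024) give upper bounds for linear MDPs. Dexter et al. (2021) recover a single reward with continuous states, finitely many actions and a generative model. Schlaginhaufen and Kamgarpour (2026) prove fast rates for entropy-regularized IRL, and Villin et al. (2026) study active inference of transferable rewards. We know of no earlier minimax rates for feasible sets in a nonparametric environment class.

RL with smooth dynamics is studied by Maran et al. (2024a,b,c). They obtain the exponent $2+(d+k)/\beta$ with a generative model and larger exponents online. Kayal et al. (2025) obtain related rates in kernel-based models. We prove the RL bounds that we need, so that the comparison with IRL takes place in one model.

We borrow several techniques. Global optimism over value functions comes from Zanette et al. (2020), and it is combined with local polynomials by Maran et al. (2024c). Chen et al. (2022) use version spaces for reward-free exploration. Keeping only uncertain samples goes back to Auer (2002), and Vial et al. (2022) use it against misspecification. Estimating small corrections at coarse resolution is the multilevel principle (Heinrich, 2001). Testing violations one magnitude at a time is Levin's work-investment strategy (see Goldreich, 2014). The lower bounds adapt bandit constructions (Auer et al., 2002; Slivkins, 2014) and moment matching (Lepski et al., 1999; Juditsky and Nemirovski, 2002).

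## 3 Preliminaries

**Markov decision process.** Let $\mathcal S=[0,1]^d$ and $\mathcal A=[0,1]^k$ with $d,k\ge1$. Put $\mathcal X=\mathcal S\times\mathcal A$ and $D=d+k$. An episode has $H\ge2$ steps. We write $x_h=(s_h,a_h)$, with $s_1\sim P_0$ and $s_{h+1}\sim P_h(\cdot\mid x_h)$. We regard $P_0$ as a kernel that ignores its argument, and we fix an arbitrary $x_0\in\mathcal X$. Let $P_hf(x)=\int f\,dP_h(\cdot\mid x)$.

**Smoothness.** Let $\|g\|_{C^\beta}$ be the usual Hölder norm. It is the largest of the sup norms of the partial derivatives of order less than $\beta$, and of the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of the highest order. Fix $L\ge2$. The MDP is *$\beta$-smooth* if

$$\|P_hf\|_{C^\beta}\le L\|f\|_\infty\qquad\text{for all $h$ and all bounded measurable } f.$$

This holds if the transition density at each next state has $C^\beta$ norm at most $L$ as a function of $x$, as in the strongly smooth MDPs of Maran et al. (2024a).

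**Reward class.** A reward is a sequence $r=(r_1,\dots,r_H)$ of continuous functions $\mathcal X\to[0,1]$. A class $\mathcal R$ has *entropy exponent* $p\ge0$ if, for each $\eta\in(0,1]$, it has an $\eta$-net in sup norm of log-cardinality at most $R\eta^{-p}\log(2/\eta)$. Linear models and fixed neural networks with bounded weights have $p=0$. A ball of $C^\alpha([0,1]^n)$ has $\eta$-nets of log-cardinality $O(\eta^{-n/\alpha})$ (Kolmogorov and Tikhomirov, 1959).

**Value functions.** For a given reward, $Q^*_h$ and $V^*_h$ are the optimal value functions. The value functions of the expert policy $\pi^E$ are $Q^E_h$ and $V^E_h$. The expert is an arbitrary Markov policy, possibly stochastic and discontinuous.

**Constants.** The constants $C$ and $c$ depend only on $d,k,\beta,L,p,R$. The constant $C_H$ may also depend on $H$. We assume $\epsilon,\delta\le1/2$. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithmic factors, and $\tilde O_H$ also hides factors $C_H$.

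## 4 Active IRL in Continuous Spaces

### 4.1 Problem Definition

The learner knows $\mathcal R$, but neither the dynamics nor the expert. At each step it sees $s_h$, may request a draw from $\pi^E_h(\cdot\mid s_h)$, and then picks its own action. Its cost is the number of episodes. A *generative model* instead returns draws from $P_h(\cdot\mid x)$ and $\pi^E_h(\cdot\mid s)$ at arbitrary arguments, at unit cost per draw.

**Definition 1 (Feasibility and violation).** Let $\ell^r_h(s)=\mathbb E_{a\sim\pi^E_h(\cdot\mid s)}[V^*_h(s)-Q^*_h(s,a)]$. The reward $r$ is *feasible* if $\ell^r_h\equiv0$ for all $h$. Its *violation* is

$$\operatorname{viol}(r)=\sup_\pi\ \mathbb E^\pi\sum_{h=1}^H\ell^r_h(s_h).$$

**Definition 2 (Optimality criterion).** An algorithm is *$(\epsilon,\delta)$-correct* if, for every $\beta$-smooth MDP and every expert, it returns with probability at least $1-\delta$ a set $\widehat{\mathcal R}$ such that

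$$\{r\in\mathcal R: r\text{ is feasible}\}\ \subseteq\ \widehat{\mathcal R}\ \subseteq\ \{r\in\mathcal R:\operatorname{viol}(r)\le\epsilon\}.$$

The two inclusions express the recall and the precision that Lindner et al. (2022) aim for. We do not use their formal criterion, because it can be met while the recovered set is far from the true one (Zhao et al., 2024).

Taking $\pi=\pi^E$ shows that the expert is $\epsilon$-optimal for every accepted reward. Our lower bounds use only this consequence of precision, so the rates below also hold for that weaker requirement.

### 4.2 Minimax Rates

By *RL* we mean the task of returning an $\epsilon$-optimal policy for one known reward, with no expert. Define

$$\kappa_{\rm RL}=2+\frac D\beta,\qquad \kappa_{\rm gen}=\max\Big\{p,\ 2+\frac k\beta+\min\Big(p,\frac d\beta\Big)\Big\},\qquad \kappa=\max\Big\{\kappa_{\rm gen},\ 2+\frac d\beta\Big\}.$$

**Theorem 3 (Minimax rates).** Fix $\beta>0$, $p\ge0$ and $H\ge2$, and let $\delta=1/10$.

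1. For every class with entropy exponent $p$, active IRL is solvable with $\tilde O_H(\epsilon^{-\kappa})$ episodes. It is also solvable with $\tilde O_H(\epsilon^{-\kappa_{\rm gen}})$ draws from a generative model.
2. There is a class with entropy exponent $p$ for which $\tilde\Omega(\epsilon^{-\kappa})$ episodes, respectively $\tilde\Omega(\epsilon^{-\kappa_{\rm gen}})$ draws, are necessary. This holds even if the expert's policy is known.
3. RL has minimax sample complexity $\epsilon^{-\kappa_{\rm RL}}$ up to logarithmic factors, with or without a generative model. The lower bound holds for a reward in the class of part 2.

Reward-free exploration is at least as hard as RL. Thus its equivalence with IRL in finite environments fails when $p<d/\beta$. Moreover, $\kappa>\kappa_{\rm gen}$ exactly when $p<(d-k)/\beta$. In that range no exploration strategy can replace a generative model.

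### 4.3 Error Propagation

Feasibility can be checked through one-step deviations from the expert. Put

$$w^r_h(s,a)=\max_{a'}Q^E_h(s,a')-Q^E_h(s,a).$$

Let $\mu_h$ be the law of $(s_h,a^E)$ when the earlier actions are uniform on $\mathcal A$ and $a^E\sim\pi^E_h(\cdot\mid s_h)$. Throughout, $q=2+k/\beta$.

**Lemma 4 (Error propagation).** If $r$ is feasible, then $w_h^r=0$ holds $\mu_h$-almost surely. For every $r$,

$$\operatorname{viol}(r)\le C_H\sum_{h=1}^H\|w^r_h\|_{L^q(\mu_h)}.$$

The policies in Definition 1 need not have bounded density with respect to $\mu_h$. Smoothness in the action is what makes the lemma true.

## 5 Recovering Feasible Rewards with a Generative Model

We begin with a generative model, where the reason why IRL can be easier than RL is simplest to see.

### 5.1 Local Estimates

All our algorithms estimate smooth functions with the following device. A *store* has parameters $\theta\le1$ and $m\ge\theta^{-2}$, and it is attached to a cube in $\mathcal X$ of side at most $\theta^{1/\beta}$. Let $\phi(x)$ list the monomials of degree less than $\beta$, in the coordinates that map the cube onto $[0,1]^D$. The store maintains

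$$\Sigma=I+\sum_i\phi(x_i)\phi(x_i)^\top,\qquad \hat g(x)=\phi(x)^\top\Sigma^{-1}\sum_i\phi(x_i)z_i,$$

where the sums run over the points $x_i$ that it has kept, with observations $z_i$. A point $x$ of the cube is *known* if $\phi(x)^\top\Sigma^{-1}\phi(x)\le1/m$. The store keeps a presented point only if that point is not yet known. Known points remain known, and the decision to keep a point does not use the observations.

**Lemma 5 (Stores).** Suppose that at most $T$ points are presented, possibly adaptively, and let $\Lambda\ge\max\{1,\log(1+T)\}$.

(a) The store keeps at most $Cm\Lambda$ points.

(b) Suppose that $|z_i|\le\sigma$, and that $z_i$ has mean $g(x_i)$ given $x_i$ and the past, where $\|g\|_{C^\beta}\le L\sigma$. With probability at least $1-\delta'$, at all times and at all known points,

$$|\hat g(x)-g(x)|\le C\sigma\sqrt{\Lambda\theta^2+\log(1/\delta')/m}.$$

### 5.2 Testing Strategy

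We have $Q^E_h=r_h+g^r_h$, where $g_h^r=P_hV^E_{h+1}$ is smooth whatever the expert does (and $g^r_H=0$). Playing $x$ at step $h$ and then following the expert yields the observation $z=\sum_{j>h}r_j(x_j)$, whose mean is $g^r_h(x)$. One such rollout serves all rewards.

We run one test for each step $h$ and each level $\eta\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $\eta\le H$. Its parameters are

$$\Lambda=C_H\log\frac1{\epsilon\delta},\qquad\theta=\frac{\eta}{CH\sqrt\Lambda},\qquad m=\theta^{-2},\qquad\lambda=(\epsilon/\eta)^q.$$

Split $\mathcal S$ into $N_S$ cubes and $\mathcal A$ into $N_A$ cubes, all of side $1/\lceil\theta^{-1/\beta}\rceil$. Let $\mathcal N$ be an $\eta/(16H)$-net of $\mathcal R$. Put $\gamma=\lambda/N_A$ and $M=\lceil C(\log|\mathcal N|+\Lambda)/\gamma\rceil$.

**Algorithm 1 (Test at step $h$ and level $\eta$).**

1. Draw $M$ independent *anchors*. An anchor consists of a pair $(s^\circ,a^\circ)\sim\mu_h$ and an independent, uniformly chosen action cube $B$. Let $U$ and $B^\circ$ be the cubes that contain $s^\circ$ and $a^\circ$.
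2. Give each anchor two private stores, on $U\times B$ and on $U\times B^\circ$. Feed each store with rollouts until $(s^\circ,a)$ is known for every $a$ in its action cube.
3. For $\bar r\in\mathcal N$, let $\hat g$ and $\hat g^\circ$ be the two estimates of $g_h^{\bar r}$. The anchor raises an *alarm* for $\bar r$ if
$$\max_{a\in B}(\bar r_h+\hat g)(s^\circ,a)-(\bar r_h+\hat g^\circ)(s^\circ,a^\circ)>\eta/2.$$
4. Reject $r\in\mathcal R$ if its nearest net point has more than $M\gamma/5$ alarms.

The output $\widehat{\mathcal R}$ consists of the rewards that no test rejects. With a generative model, step 2 starts its rollouts at unknown points $(s^\circ,a)$.

**Theorem 6 (Testing with a generative model).** After rescaling $\epsilon$ by a factor $C_H\log(1/\epsilon)$, these tests are $(\epsilon,\delta)$-correct. They use $\tilde O_H(\epsilon^{-(2+p+k/\beta)})$ draws.

The state dimension does not appear in this exponent, because the test never tries to improve on the expert everywhere.

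## 6 Active Exploration

### 6.1 Testing without Resets

An online learner cannot return to $s^\circ$. It must wait for nearby states, and these may have a very irregular distribution. We let the stores share one stream of episodes.

After drawing the anchors, we run $n=\lceil C(M+N_S/\lambda)m\Lambda^2\rceil$ episodes with uniform actions before step $h$. When $s_h$ falls in the cube $U$, we *offer* it to the next unfinished store over $U$, in cyclic order. Suppose that $(s_h,a)$ is unknown to that store for some $a$ in its action cube. Then we play the action $a$ that maximizes $\phi^\top\Sigma^{-1}\phi$, follow the expert afterwards, and keep the result. Otherwise we discard the episode. An anchor with an unfinished store raises no alarm.

**Theorem 7 (Testing by exploration).** After the same rescaling, these tests are $(\epsilon,\delta)$-correct. They use $\tilde O_H(\epsilon^{-\kappa_2})$ episodes, where $\kappa_2=2+\max\{d/\beta,\ p+k/\beta\}$.

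### 6.2 Uncertainty-based Exploration

For $p\ge d/\beta$ it is better to estimate the dynamics. A union bound over value functions in each cube would *multiply* the number of cubes by the entropy of the rewards. We avoid this product by writing each value function as a sum of corrections of decreasing size. Small corrections are numerous, but their images under $P_h$ have small Hölder norm, so they can be estimated on large cubes.

Let $\bar P_h(\cdot\mid x)$ be the joint law of the next state and the expert's advice there. Define

$$\mathcal G=\{g:\mathcal X\to[0,H]:\|g\|_{C^\beta}\le HL\},\qquad \mathcal U=\{u:\mathcal X\to[-2H,2H]:\|u\|_{C^\beta}\le3HL\}.$$

For $0\le h<H$, consider all functions $Q=\rho+g$, where $g\in\mathcal G$, and $\rho$ is either $r_{h+1}$ with $r\in\mathcal R$ or $|u|/(2H)$ with $u\in\mathcal U$. Put $V(s)=\max_aQ(s,a)$. Let $\mathcal F_h$ contain all the resulting functions $V$ and $V-Q$, viewed as maps $\mathcal X\to[0,2H]$. Finally, let $\kappa_1=\max\{p,\ 2+D/\beta\}$.

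**Lemma 8 (Confidence bands).** Run $T\ge2$ episodes with adaptively chosen policies, asking the expert at each step, and let $\Lambda=\log(2HT/\delta)$. There are estimates $\hat P_{h,t}F$ and widths $e_{h,t}\le CH\Lambda^{3/2}$, computed before episode $t$, with two properties.

(a) With probability at least $1-\delta/2$, we have $|\hat P_{h,t}F-\bar P_hF|\le e_{h,t}$ on $\mathcal X$ for all $h$, $t$ and $F\in\mathcal F_h$.

(b) The visited points $x_{h,t}$ always satisfy $\sum_{t\le T}e_{h,t}(x_{h,t})\le CH\Lambda^{7/2}T^{1-1/\kappa_1}$.

Let $\rho$ be a reward whose components have the form above. Let $g_0,\dots,g_{H-1}\in\mathcal G$ and $g_H=0$, and put $Q_h=\rho_h+g_h$ and $V_h=\max_aQ_h$. We call $(\rho,g)$ *consistent at time $t$* if $|g_h-\hat P_{h,t}V_{h+1}|\le e_{h,t}$ on $\mathcal X$ for all $0\le h<H$.

The widths are rough and depend on the data, so we do not use them as exploration rewards. Instead we search over the smooth functions that fit inside them.

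**Algorithm 2 (Uncertainty-based exploration).** For $t=1,\dots,T$:

1. Consider all $u_0,\dots,u_{H-1}\in\mathcal U$ with $|u_h|\le2e_{h,t}$. Put $\rho_h=|u_h|/(2H)$ and $\rho_H=0$.
2. Let $W_t$ be the supremum of $\rho_0(x_0)+g_0(x_0)$ over these $\rho$ and all $g$ such that $(\rho,g)$ is consistent. Play the greedy policy of a pair that comes within $1/T$ of it. If there is no such pair, set $W_t=\infty$ and play any policy.

At the end, let $t^*$ minimize $W_t$. Accept $r\in\mathcal R$ if some $(r,g)$ is consistent at time $t^*$ and satisfies $|\hat P_{h,t^*}(V_{h+1}-Q_{h+1})|\le e_{h,t^*}$ for all $0\le h<H$.

**Theorem 9 (Sample complexity of Algorithm 2).** Algorithm 2 is $(\epsilon,\delta)$-correct with $T=\tilde O\big((H^4/\epsilon)^{\kappa_1}\big)$. On the same event, every $r\in\mathcal R$ has a consistent pair $(r,g)$ at time $t^*$, and the greedy policy of any such pair is $\epsilon$-optimal for $r$.

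### 6.3 Lower Bounds

Fix a $C^\infty$ function $\omega:\mathcal A\to[0,1]$ with $\omega(0)=0$ that equals $1$ whenever the first action coordinate is at least $1/2$. Let $\mathcal R_p$ consist of the rewards

$$r_1(s,a)=\tfrac12+f_1(s)\omega(a),\qquad r_2(s,a)=\tfrac12+f_2(s),\qquad r_h=0\quad(h>2),$$

where $f_1,f_2:\mathcal S\to[-\frac12,\frac12]$. For $p>0$ we require $\|f_i\|_{C^{d/p}}\le1$, and for $p=0$ we require $f_i$ to be affine. This class has entropy exponent $p$.

**Theorem 10 (Lower bounds).** Let $\delta=1/10$ and let $\epsilon$ be small enough. Suppose that the expert is known to play $a=0$ always.

(a) IRL for $\mathcal R_p$ needs $\Omega(\epsilon^{-(2+k/\beta+\min(p,d/\beta))})$ samples.

(b) RL for some reward in $\mathcal R_p$ needs $\Omega(\epsilon^{-(2+D/\beta)})$ samples.

(c) IRL for $\mathcal R_p$ needs $\Omega(\epsilon^{-p})$ samples.

(d) Without a generative model, IRL for $\mathcal R_p$ needs $\tilde\Omega(\epsilon^{-(2+d/\beta)})$ episodes.

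Parts (a)–(c) hold both for episodes and for draws from a generative model.

Theorem 3 follows. For its first part, use Theorems 6 and 7 when $p<d/\beta$, and Theorem 9 otherwise. Its second part is Theorem 10(a), (c) and (d). For its third part, combine Theorem 10(b) with Theorem 9, applied to a single reward and with any fixed policy in place of the expert.

## 7 Conclusion

In smooth continuous environments, the size of the reward class decides whether active IRL is easier than RL, equally hard, or harder. It also decides whether exploration can replace a generative model.

Three limitations remain. First, the rates concern $\epsilon\to0$ at a fixed horizon. The dependence on $H$ is polynomial for $p\ge d/\beta$, but the constant in Lemma 4 is exponential in $H$, and we do not know whether the faster rates allow polynomial dependence. Second, our algorithms search over function classes, and we make no claim about their running time. Third, our smoothness condition requires noise in the transitions. Nearly deterministic systems may have different rates.

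## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- J. Chen, A. Modi, A. Krishnamurthy, N. Jiang, A. Agarwal. On the statistical efficiency of reward-free exploration in non-linear RL. NeurIPS, 2022.
- G. Dexter, K. Bello, J. Honorio. Inverse reinforcement learning in a continuous state space with formal guarantees. NeurIPS, 2021.
- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.
- O. Goldreich. On multiple input problems in property testing. RANDOM, 2014.
- S. Heinrich. Multilevel Monte Carlo methods. Large-Scale Scientific Computing, 2001.
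- A. Juditsky, A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. Ann. Statist., 2002.
- A. Kayal, S. Vakili, L. Toni, A. Bernacchia. Near-optimal sample complexity in reward-free kernel-based reinforcement learning. AISTATS, 2025.
- A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. Uspekhi Mat. Nauk, 1959.
- F. Lazzati, M. Mutti, A. M. Metelli. How does inverse RL scale to large state spaces? A provably efficient approach. NeurIPS, 2024.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, 1999.
- D. Lindner, A. Krause, G. Ramponi. Active exploration for inverse reinforcement learning. NeurIPS, 2022.
- D. Maran, A. M. Metelli, M. Papini, M. Restelli. (a) No-regret reinforcement learning in smooth MDPs. ICML, 2024. (b) Projection by convolution: optimal sample complexity for reinforcement learning in continuous-space MDPs. COLT, 2024. (c) Local linearity: the key for no-regret reinforcement learning in continuous MDPs. NeurIPS, 2024.
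- A. M. Metelli, G. Ramponi, A. Concetti, M. Restelli. Provably efficient learning of transferable rewards. ICML, 2021.
- A. M. Metelli, F. Lazzati, M. Restelli. Towards theoretical understanding of inverse reinforcement learning. ICML, 2023.
- A. Y. Ng, S. Russell. Algorithms for inverse reinforcement learning. ICML, 2000.
- O. Ridel, A. Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
- A. Schlaginhaufen, M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
- A. Slivkins. Contextual bandits with similarity information. JMLR, 2014.
- D. Vial, A. Parulekar, S. Shakkottai, R. Srikant. Improved algorithms for misspecified linear Markov decision processes. AISTATS, 2022.
- V. Villin, T. Freihaut, A. Schlaginhaufen, C. Dimitrakakis, M. Kamgarpour, G. Ramponi. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.
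- A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.
- L. Zhao, M. Wang, Y. Bai. Is inverse reinforcement learning harder than standard reinforcement learning? A theoretical perspective. ICML, 2024.

# Appendix

## A Overview of Notation

| Symbol | Meaning |
|---|---|
| $d,\ k,\ D$ | Dimensions of $\mathcal S$, $\mathcal A$ and $\mathcal X$ |
| $\beta,\ p$ | Smoothness of the dynamics, entropy exponent of the rewards |
| $\mu_h$ | Law of a state and the expert's advice after uniform actions |
| $w_h^r$ | Gain from the best one-step deviation |
| $q$ | $2+k/\beta$ |
| $\theta,\ m$ | Accuracy and threshold of a store |
| $e_{h,t},\ W_t$ | Confidence width, optimistic remaining uncertainty |

## B Proofs of Theoretical Results

### B.1 Error Propagation

*Proof of Lemma 4.* If $r$ is feasible, backward induction gives $Q^E=Q^*$. This proves the first claim.

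For the second claim, let $g:\mathcal A\to[0,1]$ satisfy $\|g\|_{C^\beta}\le L$. On any cube of side $b\le1$, the function $g$ is within $Cb^\beta$ of a polynomial of degree less than $\beta$. On such polynomials, the sup norm and the mean absolute value over the cube are equivalent norms, with constants independent of $b$. Hence $\|g\|_\infty\le C(b^{-k}\|g\|_1+b^\beta)$. Choosing $b=\|g\|_1^{1/(\beta+k)}$ gives

$$\|g\|_\infty\le C\|g\|_1^{1/q_0},\qquad q_0=1+k/\beta<q.\tag{1}$$

Fix $h$ and $s$, and let $\nu=\int P_h(\cdot\mid s,a)\,da$. Take a bounded $f\ge0$, and put $N=\|f\|_{L^q(\nu)}$. Apply (1) to $a\mapsto P_h(f>y\mid s,a)$, and then use Markov's inequality:

$$\max_aP_hf(s,a)\le C\int_0^\infty\nu(f>y)^{1/q_0}\,dy\le C\int_0^\infty\min\{1,(N/y)^{q/q_0}\}\,dy\le CN.$$

Raise this to the power $q$ and average over $s$. Writing $\mu_h$ also for its state marginal, we get

$$\big\|\max_aP_hf(\cdot,a)\big\|_{L^q(\mu_h)}\le C\|f\|_{L^q(\mu_{h+1})}.$$

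By dynamic programming and iteration of this bound,

$$\sup_\pi\mathbb E^\pi f(s_h)\le C^h\|f\|_{L^q(\mu_h)}.\tag{2}$$

Let $\bar w_h(s)=\mathbb E_{a\sim\pi_h^E(\cdot\mid s)}w^r_h(s,a)=\max_aQ^E_h(s,a)-V^E_h(s)$. Since $Q^*\ge Q^E$, we have $\ell^r_h\le V^*_h-V^E_h$. Telescoping along an optimal policy $\pi^*$ gives

$$V^*_h(s)-V^E_h(s)=\mathbb E^{\pi^*}\Big[\sum_{j\ge h}\big(Q^E_j(x_j)-V^E_j(s_j)\big)\,\Big|\,s_h=s\Big]\le\mathbb E^{\pi^*}\Big[\sum_{j\ge h}\bar w_j(s_j)\,\Big|\,s_h=s\Big].$$

Therefore $\operatorname{viol}(r)\le H\sum_j\sup_\pi\mathbb E^\pi\bar w_j(s_j)$. Now apply (2) and Jensen's inequality. ∎

### B.2 Local Estimates

We use the self-normalized bound of Abbasi-Yadkori et al. (2011, Theorem 1). Let the vectors $\phi_i$ be predictable, let the noises $\xi_i$ be conditionally centered and $\sigma$-sub-Gaussian, and put $\Sigma=I+\sum_i\phi_i\phi_i^\top$. With probability at least $1-\delta'$, at all times,

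$$\Big\|\sum_i\phi_i\xi_i\Big\|^2_{\Sigma^{-1}}\le\sigma^2\big(\log\det\Sigma+2\log(1/\delta')\big).\tag{3}$$

*Proof of Lemma 5.* (a) The entries of $\phi$ lie in $[0,1]$, so $\log\det\Sigma\le C\Lambda$. Each kept point raises $\log\det\Sigma$ by more than $\log(1+1/m)\ge1/(2m)$.

(b) By Taylor's theorem, $g=\langle\vartheta,\phi\rangle+\zeta$ on the cube, with $\|\vartheta\|_2\le C\sigma$ and $|\zeta|\le C\sigma\theta$. With $\phi_i=\phi(x_i)$ and $\xi_i=z_i-g(x_i)$,

$$\hat g(x)-g(x)=\phi(x)^\top\Sigma^{-1}\Big(\sum_i\phi_i\xi_i+\sum_i\phi_i\zeta(x_i)-\vartheta\Big)-\zeta(x).$$

At a known point, $\|\phi(x)\|_{\Sigma^{-1}}\le m^{-1/2}\le\theta$. The decision to keep a point precedes its observation, so (3) controls the first sum. By (a),

$$\Big\|\sum_i\phi_i\zeta(x_i)\Big\|_{\Sigma^{-1}}\le\Big(\sum_i\zeta(x_i)^2\Big)^{1/2}\le C\sigma\theta\sqrt{m\Lambda}.$$

Finally, $\|\vartheta\|_{\Sigma^{-1}}\le C\sigma$. The Cauchy–Schwarz inequality completes the proof. ∎

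### B.3 Sample Complexity of Testing

*Proof of Theorems 6 and 7.* Fix $h$ and $\eta$. The numbers $n,M,N_S,N_A$ and $1/\gamma$ are polynomial in $1/\epsilon$ and $\Lambda$. We may therefore choose the constant in $\Lambda$ so that $\Lambda\ge\log(1+n)$ and $\Lambda\ge\log(40/\gamma)$. We also choose it so that $CN_Se^{-\Lambda}$, summed over all tests, is at most $\delta$. Let $K=Cm\Lambda$ be the bound of Lemma 5(a).

**Step 1: waiting times.** Consider the online version. Give each store a private stream of $n$ independent states with law $\mu_h(\cdot\mid U)$, together with private randomness for its rollouts. The routing of an episode depends only on the past and on the cube of $s_h$. We can thus realize the algorithm by first drawing that cube and then reading the next entry of the chosen store's stream.

In the *ideal experiment*, every store reads its stream until it finishes or the stream ends. The anchors and their ideal outcomes are independent and identically distributed. Every real alarm is also an ideal alarm.

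Let $\tau$ be the number of offers that a store needs. Call a state *open* if $(s,a)$ is unknown for some $a$ in the store's action cube. Imagine that the store never stops, and let $O_t$ be the set of open states after $t$ offers. These sets decrease with $t$. They depend only on $U$ and the stream, because the store works in rescaled coordinates (in which we also break ties). In particular, they are independent of $s^\circ$ given $U$. Given $U$, the state $s^\circ$ has the same law as each entry of the stream. So for $t<n$,

$$(t+1)\Pr(\tau>t\mid U)\le\sum_{t'=0}^t\mathbb E\big[\mu_h(O_{t'}\mid U)\,\big|\,U\big]\le K.\tag{4}$$

The last inequality holds because the sum is the expected number of points kept in $t+1$ offers.

Put $t_U=\lfloor n\mu_h(U)/(8\Lambda)\rfloor$. Call an anchor *prompt* if both of its stores have $\tau\le t_U$. By (4) and the choice of $n$,

$$\Pr(\text{not prompt})\le2\sum_U\mu_h(U)\frac K{t_U+1}\le\frac{16\Lambda KN_S}n\le\frac\lambda2.\tag{5}$$

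**Step 2: all prompt anchors finish.** Fix $U$ with $t_U\ge1$. Under the cyclic rule, all stores over $U$ with $\tau\le t_U$ have finished after $Y_U=\sum\min(\tau,t_U)$ offers, where the sum runs over the stores over $U$.

The variable $Y_U$ is a sum of $M$ independent terms in $[0,2t_U]$, one for each anchor. By (4),

$$\mathbb EY_U\le2M\mu_h(U)K(1+\log n)\le n\mu_h(U)/8.$$

By Chernoff's bound, $Y_U\le2\mathbb EY_U+2t_U\Lambda\le n\mu_h(U)/2$, except with probability $e^{-\Lambda}$. Since $n\mu_h(U)\ge8\Lambda$, the cube receives at least $n\mu_h(U)/2$ visits, except with probability $e^{-\Lambda}$. Thus all prompt anchors finish, except with probability $2N_Se^{-\Lambda}$.

With a generative model, every store finishes after at most $K$ rollouts by Lemma 5(a). In that case we call every anchor prompt.

**Step 3: alarms.** Call $\bar r\in\mathcal N$ *low* if $w_h^{\bar r}\le\eta/8$ holds $\mu_h$-almost surely. Call it *high* if $\mu_h(w_h^{\bar r}>7\eta/8)\ge\lambda$. If $\bar r$ is the nearest net point to $r$, then $|w_h^r-w_h^{\bar r}|\le\eta/8$. So $\bar r$ is low if $r$ is feasible, and it is high if $\mu_h(w^r_h>\eta)\ge\lambda$.

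Fix $\bar r$, and apply Lemma 5(b) with $\sigma=H$ and $\delta'=\gamma/40$. Except with probability $\gamma/20$, both estimates of an anchor have error at most $\eta/8$ at all known points.

If $\bar r$ is low, the statistic in step 3 of Algorithm 1 is then at most $3\eta/8$. So an ideal alarm has probability at most $\gamma/20$.

Suppose that $\bar r$ is high. By (5), with probability at least $\lambda/2$ the anchor is prompt and $w_h^{\bar r}(s^\circ,a^\circ)>7\eta/8$. The cube $B$ is independent of $(s^\circ,a^\circ)$ and of the waiting times. It therefore contains a maximizer of $Q^E_h(s^\circ,\cdot)$ with conditional probability at least $1/N_A$. With accurate estimates, the statistic then exceeds $5\eta/8$. So a prompt alarm has probability at least $\gamma/2-\gamma/20$.

By Chernoff's bound, the relevant count falls on the wrong side of $M\gamma/5$ with probability at most $e^{-cM\gamma}\le e^{-\Lambda}/|\mathcal N|$. A union bound shows that, with probability at least $1-\delta$, every test accepts all low net points and rejects all high ones.

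**Step 4: conclusion.** On this event, every feasible reward is accepted. An accepted reward has $\mu_h(w^r_h>\eta)<(\epsilon/\eta)^q$ at all levels. Since $w_h^r\le H$,

$$\|w^r_h\|_{L^q(\mu_h)}^q\le\epsilon^q+\sum_\eta(2\eta)^q(\epsilon/\eta)^q\le C_H\,\epsilon^q\log(1/\epsilon).$$

Lemma 4 gives $\operatorname{viol}(r)\le C_H\epsilon\log(1/\epsilon)$, and rescaling $\epsilon$ gives correctness.

One online test costs $M+n=\tilde O_H(\eta^{-\kappa_2}(\eta/\epsilon)^q)$ episodes. With a generative model, it costs $O(HMK)=\tilde O_H(\eta^{-(2+p+k/\beta)}(\eta/\epsilon)^q)$ draws. Both $\kappa_2$ and $2+p+k/\beta$ are at least $q$, so both costs are largest at $\eta=\epsilon$. There are $O(H\log(H/\epsilon))$ tests. ∎

### B.4 Confidence Bands

*Proof of Lemma 8.* Fix $h$. We construct estimates for the class $\mathcal F=\mathcal F_h/(2H)$ and multiply by $2H$ at the end.

The maps $Q\mapsto V$ and $Q\mapsto V-Q$ are $2$-Lipschitz in sup norm. So $\mathcal F$ has $2^{-j}$-nets of log-cardinality at most $C(j+1)2^{jp'}$, where $p'=\max\{p,D/\beta\}$. For $F\in\mathcal F$, let $F_j$ be its nearest point in the $j$-th net. Define the *links* $f_0=F_0$ and $f_j=F_j-F_{j-1}$. Then $\|f_j\|_\infty\le3\cdot2^{-j}$, and the set of possible links $f_j$ has log-cardinality at most $C(j+1)2^{jp'}$.

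Let $I=\lceil\log_2T/\kappa_1\rceil$. For $1\le i\le I$ and $0\le j\le i$, put

$$\theta_{ij}=2^{j-i},\qquad m_{ij}=\theta_{ij}^{-2}\,2^{jp'}.$$

Split $\mathcal X$ into cubes of side $1/\lceil\theta_{ij}^{-1/\beta}\rceil$, and place a store of *type* $(i,j)$ with these parameters on each cube. After each episode, present $x_{h,t}$ to all stores whose cube contains it. Record with it the next state and the advice there, which form a draw $y\sim\bar P_h(\cdot\mid x_{h,t})$. The observation for a link $f$ is $f(y)$.

Let $i_t(x)$ be the largest $i$ such that, before episode $t$, the point $x$ is known to its stores of all types $(i,0),\dots,(i,i)$. Let $i_t(x)=0$ if there is no such $i$. If $i=i_t(x)\ge1$, estimate $\bar P_hf_j(x)$ with the store of type $(i,j)$, and sum over $j\le i$. If $i_t(x)=0$, use the estimate $0$.

(a) Smoothness gives $\|\bar P_hf_j\|_{C^\beta}\le3L2^{-j}$. Apply Lemma 5(b) with $\sigma=3\cdot2^{-j}$ to every step, store and link. For the union bound it suffices to take $\log(1/\delta')=C2^{jp'}\Lambda$. At a known point, each link then has error at most

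$$C2^{-j}\sqrt{\Lambda\theta_{ij}^2+2^{jp'}\Lambda/m_{ij}}\le C\sqrt\Lambda\,2^{-i}.$$

There are $i+1\le C\Lambda$ links, and $\|F-F_i\|_\infty\le2^{-i}$. After multiplying by $2H$, part (a) holds with $e_{h,t}(x)=CH\Lambda^{3/2}2^{-i_t(x)}$.

(b) By Lemma 5(a), the stores with first index $i$ together keep at most

$$\sum_{j\le i}C\theta_{ij}^{-D/\beta}m_{ij}\Lambda=C\Lambda\sum_{j\le i}2^{(i-j)(2+D/\beta)+jp'}\le C\Lambda^22^{i\kappa_1}$$

points. If $i_t(x_{h,t})=i<I$, then some store with first index $i+1$ keeps $x_{h,t}$. Since $\kappa_1>2$,

$$\sum_t2^{-i_t(x_{h,t})}\le T2^{-I}+\sum_{i<I}2^{-i}\,C\Lambda^22^{(i+1)\kappa_1}\le C\Lambda^2T^{1-1/\kappa_1}.\qquad∎$$

### B.5 Sample Complexity of Uncertainty-based Exploration

*Proof of Theorem 9.* We work on the event of Lemma 8(a). It has two consequences.

- For each reward $\rho$ under consideration, the true pair, with $g_h=P_hV^*_{h+1}$, is consistent.
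- For each consistent pair, the residuals $g_h-P_hV_{h+1}$ lie in $\mathcal U$ and are bounded in absolute value by $2e_{h,t}$.

By the first consequence, all $u_0,\dots,u_{H-1}\in\mathcal U$ with $|u_h|\le2e_{h,t}$ satisfy

$$\sup_\pi\mathbb E^\pi\sum_{h=0}^{H-1}|u_h(x_h)|\le2HW_t.\tag{6}$$

**The uncertainty decreases.** Let $(\rho,g)$ be the pair chosen in episode $t$, and let $\pi_t$ be its greedy policy. Telescoping and the second consequence give

$$W_t-\frac1T\le\mathbb E^{\pi_t}\sum_{h=0}^{H-1}(\rho_h+g_h-P_hV_{h+1})(x_h)\le3\,\mathbb E^{\pi_t}\sum_{h=0}^{H-1}e_{h,t}(x_h).$$

For adapted variables $Y_t\in[0,B]$, the multiplicative Chernoff bound for martingales gives $\sum_t\mathbb E[Y_t\mid\text{past}]\le2\sum_tY_t+2B\log(2/\delta)$ with probability at least $1-\delta/2$. Apply it to $Y_t=\sum_he_{h,t}(x_{h,t})$, and use Lemma 8(b). This yields

$$W:=W_{t^*}\le CH^2\Lambda^{7/2}T^{-1/\kappa_1}.\tag{7}$$

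**Recall.** If $r$ is feasible, its true pair has $\bar P_h(V_{h+1}-Q_{h+1})=0$. Hence $r$ is accepted.

**Precision.** Let $r$ be accepted with the pair $(r,g)$. Put

$$u_h=g_h-P_hV_{h+1},\qquad u'_h=\bar P_h(V_{h+1}-Q_{h+1}).$$

Both lie in $\mathcal U$ and are bounded by $2e_{h,t^*}$, so both satisfy (6).

The function $Q$ is exactly the optimal Q-function of the reward $r+u$ in the true MDP, where $u_H=0$. Therefore

$$Z_h(s):=\max_a|Q_h-Q_h^*|(s,a)\le\sup_\pi\mathbb E^\pi\Big[\sum_{j\ge h}|u_j(x_j)|\,\Big|\,s_h=s\Big].$$

By (6), every policy has $\mathbb E^\pi Z_h(s_h)\le2HW$. Also $V^*_h-Q^*_h\le V_h-Q_h+2Z_h$. Consequently,

$$\mathbb E^\pi\sum_{h=1}^H\ell^r_h(s_h)\le\mathbb E^\pi\sum_{h=0}^{H-1}u'_h(x_h)+4H^2W\le6H^2W.$$

By (7), this is at most $\epsilon$ for $T=\tilde O((H^4/\epsilon)^{\kappa_1})$.

**Planning.** Every $r\in\mathcal R$ has a consistent pair, namely its true pair. The greedy policy of any consistent pair is optimal for $r+u$, where $u$ is the residual of that pair. By (6), its suboptimality for $r$ is at most $4HW\le\epsilon$. ∎

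### B.6 Lower Bounds

In all instances, $s_1$ is uniform on $\mathcal S$ and only $P_1$ is unknown. All later transitions go to a fixed state. Let $n$ bound the number of draws from $P_1$, and note that an episode makes one such draw. The expert is optimal after step 1 for every reward in $\mathcal R_p$. Thus feasibility depends only on the *advantage* $Q^*_1(s,a)-Q^*_1(s,0)$.

Fix $C^\infty$ bumps $\chi$ on $\mathbb R^d$ and $\psi$ on $\mathbb R^k$. Each takes values in $[0,1]$, is supported inside the open unit cube, and equals $1$ at its center. We write $\chi_i$ and $\psi_j$ for their rescaled copies on disjoint cubes, and we put $c_\chi=\int\chi$. A sum of such bumps, or of their products, with heights at most $t$ and sides at least $b$ has $C^\alpha$ norm $O(tb^{-\alpha})$.

Parts (a), (b) and (d) use the following kernel. The next state is $(1,\dots,1)$ with probability $\frac12+z(x)$ and is $0$ otherwise. This kernel is $\beta$-smooth if $\|z\|_{C^\beta}\le\frac12$. We let $r_2$ be the first coordinate of the state. If $z(s,0)=0$, the advantage is

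$$z(s,a)+f_1(s)\omega(a).\tag{8}$$

*Proof of Theorem 10(a).* Let $t=20\epsilon/c_\chi$. Split $\mathcal S$ into $N\asymp t^{-\min(p,d/\beta)}$ equal cubes. If $p=0$, take $N=1$, $\chi_1\equiv1$ and $c_\chi=1$. Choose $J\asymp t^{-k/\beta}$ disjoint action cubes of side $\asymp t^{1/\beta}$ on which $\omega=1$.

Draw $b\in\{0,1\}^N$ and $j_1,\dots,j_N\in\{1,\dots,J\}$ uniformly and independently. Use the kernel and the rewards given by

$$z(s,a)=t\sum_ib_i\chi_i(s)\psi_{j_i}(a),\qquad f_1^u(s)=-t\sum_iu_i\chi_i(s)\quad(u\in\{0,1\}^N).$$

If the constants in $N$ and $J$ are small enough, the MDP is $\beta$-smooth and these rewards lie in $\mathcal R_p$.

Let $n_{ij}$ count the draws made in state cube $i$ and action cube $j$. Let $\mathbb P_{i0}$ be the law of the transcript given $b_i=0$, and let $\mathbb P_{ij}$ be its law given $b_i=1$ and $j_i=j$. For $t\le1/4$, one draw in these cubes contributes at most $4t^2$ to the KL divergence, and other draws contribute nothing once the remaining coordinates are fixed. The chain rule, convexity and Pinsker's inequality give

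$$\mathrm{TV}(\mathbb P_{i0},\mathbb P_{ij})\le t\sqrt{2\,\mathbb E[n_{ij}\mid b_i=0]}\le2t\sqrt{\mathbb En_{ij}}.$$

Suppose that $n\le NJ/(100t^2)$. Then

$$\frac1{NJ}\sum_{i,j}\mathrm{TV}(\mathbb P_{i0},\mathbb P_{ij})\le2t\sqrt{\frac n{NJ}}\le\frac15.\tag{9}$$

So every estimator of $b$ errs, in expectation, on at least a $2/5$ fraction of the coordinates.

By (8), the reward with $u=b$ is feasible. Under a general $u$, the expert's suboptimality is $tc_\chi\,|\{i:b_i=1,u_i=0\}|/N$. Let $\hat u$ have the fewest ones among the accepted vectors, and choose it arbitrarily if there are none. When the algorithm succeeds, $\hat u$ has at most as many ones as $b$, and it misses at most $N/20$ of the ones of $b$. So it differs from $b$ in at most $N/10$ places. Its expected error fraction is at most $1/10+1/10<2/5$, a contradiction. Hence $n>NJ/(100t^2)$. ∎

*Proof of Theorem 10(b).* Use the same prior with $N\asymp t^{-d/\beta}$, and the reward with $f_1=0$. Given the output policy, let $\hat j_i$ be the action cube with the largest probability when the state has density proportional to $\chi_i$.

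If $b_i=1$ and $\hat j_i\ne j_i$, then cube $j_i$ has probability at most $1/2$, and state cube $i$ contributes at least $tc_\chi/(2N)$ to the suboptimality. An $\epsilon$-optimal policy therefore has at most $N/10$ such indices. For a correct algorithm, their expected fraction is at most $1/5$.

If $n\le NJ/(100t^2)$, then (9) shows that this expected fraction is at least $\frac12(1-\frac1J-\frac15)$. This exceeds $1/5$ for small $\epsilon$, a contradiction. ∎

*Proof of Theorem 10(c).* For $p=0$ the claim follows from (a), so let $p>0$. Choose a small constant $c_0$, and put $t=20\epsilon/c_0$. Take $2N\asymp t^{-p}$ disjoint state cubes of side $\asymp t^{p/d}$, indexed by $\{1,\dots,N\}\times\{0,1\}$. For a uniformly drawn $b\in\{0,1\}^N$, let $\nu_b$ be uniform on the centers of the cubes $(i,b_i)$. Put

$$P_1(\cdot\mid s,a)=(1-c_0\omega(a))\,\delta_0+c_0\omega(a)\,\nu_b,$$

where $\delta_0$ is the point mass at $0$. This kernel is $\beta$-smooth if $c_0$ is small enough.

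For $u\in\{0,1\}^N$, take $f_1=0$ and $f_2=t\sum_i\chi_{(i,1-u_i)}$. These rewards lie in $\mathcal R_p$ if the constant in the side length is large enough. The advantage is

$$c_0\,\omega(a)\,t\,|\{i:u_i\ne b_i\}|/N.$$

So $u=b$ is feasible, and on success every accepted $u$ differs from $b$ in at most $N/20$ places. This gives an estimator of $b$ with expected error fraction at most $1/20+1/10$.

Each draw reveals at most one bit of $b$, and the unrevealed bits remain uniform. If $n\le N/2$, every estimator has expected error fraction at least $1/4$. Hence $n>N/2$. ∎

*Proof of Theorem 10(d).* We first construct two priors with equal moments. Let $M=\lceil\log(1/\epsilon)\rceil$. Let $y_0,\dots,y_M\in[-1,0]$ be the extremal points of $T_M(2y+1)$, where $T_M$ is the Chebyshev polynomial. Put $y^*=1/M^2$. Lagrange interpolation gives coefficients $l_j$ such that $F(y^*)=\sum_jl_jF(y_j)$ for all polynomials $F$ of degree at most $M$. The signs of the $l_j$ alternate, as do the values $T_M(2y_j+1)=\pm1$. Therefore

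$$\sum_j|l_j|=T_M(1+2/M^2)\le\cosh2<4.$$

Put $Z=\sum_jl_j^+=1+\sum_jl_j^-$, and define

$$\Pi_0=\frac1Z\sum_jl_j^+\delta_{y_j},\qquad\Pi_1=\frac1Z\Big(\delta_{y^*}+\sum_jl_j^-\delta_{y_j}\Big).$$

These laws have the same first $M$ moments. The law $\Pi_0$ lives on $[-1,0]$, while $\Pi_1$ gives $y^*$ mass at least $1/4$.

Let $t=16\epsilon M^2/c_\chi$, and split $\mathcal S$ into $N\asymp t^{-d/\beta}$ equal cubes. Draw $v_1,\dots,v_N$ independently, all from $\Pi_0$ or all from $\Pi_1$, and put

$$z(s,a)=t\sum_iv_i\chi_i(s)\omega(a).$$

The MDP is $\beta$-smooth if the constant in $N$ is small enough. Consider the reward with $f_1=0$. By (8), it is feasible under $\Pi_0$. Under $\Pi_1$, with probability $1-o(1)$ at least $N/8$ of the $v_i$ equal $y^*$, and then the expert's suboptimality is at least $2\epsilon$. So a correct algorithm distinguishes the two priors with total error at most $1/5+o(1)$.

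Let $\bar n=\lfloor1/(4t^2)\rfloor$, and suppose that $n\le N\bar n/2$. The learner cannot choose its initial states. So with probability at least $1-Ne^{-\bar n/6}=1-o(1)$, no cube receives more than $\bar n$ of them.

A transition from cube $i$ can be simulated from a coin with success probability $\frac12+tv_i$: use that coin with probability $\chi_i(s)\omega(a)$, and use a fair coin otherwise. It therefore suffices to compare the laws of $\bar n$ such coins per cube under the two priors.

Write the coins of one cube as $Y\in\{\pm1\}^{\bar n}$. Given $v$, their density with respect to fair coins is

$$\prod_j(1+2tvY_j)=\sum_{E\subseteq\{1,\dots,\bar n\}}(2tv)^{|E|}\prod_{j\in E}Y_j.$$

The products $\prod_{j\in E}Y_j$ are orthonormal, and the moments of $v$ agree up to order $M$. So the squared $L^2$ distance between the two mixture densities is at most

$$4\sum_{l>M}\binom{\bar n}{l}(4t^2)^l\le4\sum_{l>M}\frac1{l!}\le\frac8{(M+1)!}.$$

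Over all cubes, the total variation distance is at most $N\sqrt{2/(M+1)!}$. This is $o(1)$, because $N$ is polynomial in $1/\epsilon$ while $(M+1)!$ grows faster than any power of $1/\epsilon$. The priors cannot be distinguished, a contradiction. Hence $n>N\bar n/2=\tilde\Omega(\epsilon^{-(2+d/\beta)})$. ∎
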